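\documentclass[twocolumn]{autart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secex}[secthm]{Example}

\newcommand{\He}[1]{\mathrm{He}\left(#1\right)}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ap}{A_{\mathrm{pre}}}
\newcommand{\Kp}{K_{\mathrm{pre}}}
\def\red{\hfill $\lrcorner$}
\renewcommand{\theenumi}{\roman{enumi}}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}

\title{An elementary proof of almost global oscillation\\
in 2-dominant MIMO Lur'e feedback loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kawano and Forni consider a pre-stabilized linear plant with two dominant
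poles, in feedback with bounded, diagonal, slope-restricted nonlinearities.
They give matrix inequalities and a rank condition under which almost every
trajectory converges to a periodic orbit, both for state feedback and for
output feedback through a sufficiently fast observer. We give a short,
self-contained proof of these two theorems under their original hypotheses.
The main step compares a bounded trajectory with its own time shifts. A
telescoping sum shows that its limit set is also the limit set of a
trajectory that projects injectively into a plane. Apart from basic linear
algebra and differential equations, the proof uses only the planar
Poincar\'e--Bendixson theorem and Fubini's theorem.
\end{abstract}

\end{frontmatter}


\section{Introduction}

A feedback oscillator should settle into a periodic motion from nearly any
initial state. For a planar model, this is checked by bounding the
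trajectories, keeping them away from equilibria, and applying the
Poincar\'e--Bendixson theorem. A plant with actuators and an observer has
many more than two states, and the same three steps then need a reason why
only two dimensions matter in the long run.

Dominant system theory~\cite{FS} supplies such a reason in the form of a
matrix inequality. Kawano and Forni~\cite{KF} allow the rate in that
inequality to depend on the state, and obtain a design method for
multiple-input multiple-output (MIMO) Lur'e loops. Their main results assume
a pre-stabilized linear plant with two dominant poles, bounded diagonal
nonlinearities with restricted slopes, a family of linear matrix inequalities
(LMIs), and a rank condition. The conclusion is that almost every trajectory
converges to a periodic orbit, under state feedback \cite[Theorem~4.2]{KF}
and, with one more LMI for the observer, under output feedback
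\cite[Theorem~5.1]{KF}. The purpose of this paper is to prove these theorems
in an elementary way.

The proofs in~\cite{KF} refer the dynamical part of the argument, through
\cite[Proposition~3.2]{KF}, to the constant-rate result
\cite[Corollary~1]{FS}. A complete proof along that route has to settle three
points. First, the estimate in~\cite{FS} uses the decay of $e^{-2\lambda t}$,
whereas the rate in~\cite{KF} vanishes at the origin. Second, that estimate
identifies a limit set with a compact \emph{invariant} set of a planar
system, whereas the Poincar\'e--Bendixson theorem is about \emph{limit} sets.
Third, instability of the equilibrium does not on its own exclude homoclinic
loops from the limit sets.

The second point is the real difficulty, and several solutions are known.
R.~A.~Smith~\cite{Smith80,Smith87} treated quadratic forms with a constant
rate. In Anikushin's development of that theory~\cite{Anikushin}, one
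constructs a two-dimensional invariant manifold and then either proves
exponential tracking or adapts the planar argument with transversals. For
flows that preserve a cone of rank two, Sanchez~\cite{Sanchez} uses the
closing lemma and invariant manifolds, while Feng, Wang and Wu~\cite{FWW}
classify the order structure of limit sets and then use chain recurrence.
Wang, Yao and Zhang~\cite{WYZ} obtain an almost-everywhere statement for
$C^{1,\alpha}$ flows by adding exponential separation and Lyapunov exponents.
These theories are more general than the problem at hand requires.

We replace all of this by one lemma. Either a tail of the given trajectory
already projects injectively into the dominant plane, or the trajectory is
exponentially close to its own time shifts over arbitrarily long intervals.
In the second case a telescoping sum produces a trajectory inside the limit
set that shadows the given one, and this new trajectory projects injectively.
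In both cases the classical planar theorem applies as it stands. The first
and third points are handled by following the sign of one quadratic form. No
invariant manifold, transversal, chain recurrence or linearized flow appears
in the argument.

The remaining ingredients are known. Evaluating an indefinite quadratic form
on the difference of two solutions, including a solution and its shift, is
Smith's method~\cite{Smith80,Smith86}. Our first lemma is a version of the
squeezing property from the theory of inertial manifolds~\cite{FST}. Ordered
orbits are central in~\cite{Sanchez,FWW}, and the projection onto a Lipschitz
system follows \cite{Hirsch82,FS}. Proving that a set is null by slicing it
along the cone is an idea of Hirsch~\cite{Hirsch85}, also used in~\cite{WYZ}.
An explicit set of oscillating initial states is found for $2$-cooperative
systems in~\cite{KGM}. The design conditions, the channelwise mean value
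theorem and the block-diagonal form for the observer come from~\cite{KF}.
What is new, to our knowledge, is the telescoping argument of
Lemma~\ref{lem:shift} and the short proof that it yields.

Section~\ref{sec:problem} describes the feedback loop.
Section~\ref{sec:dominance} develops the dominance theory that we need.
Sections~\ref{sec:state} and~\ref{sec:output} apply it to state feedback and
to output feedback, and Section~\ref{sec:nonlinear} to the nonlinear plants
of \cite[Theorem~7.2]{KF}. The proofs are collected in the appendices.

{\it Notation:}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix
norm, $\partial f$ for the Jacobian of $f$, and $\He{H}:=H+H^\top$. The
symbols $\prec$ and $\preceq$ order the set $\bS_n$ of symmetric $n\times n$
matrices by definiteness. A matrix in $\bS_n$ has \emph{inertia $\nu$} if it
is nonsingular and has exactly $\nu$ negative eigenvalues. Eigenvalues are
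counted with multiplicity. Trajectories are taken for $t\ge0$, \emph{limit
set} means $\omega$-limit set, and periodic orbits are nonconstant. We use
freely that the limit set of a bounded trajectory is nonempty, compact and
invariant in both time directions, and that it attracts the trajectory.


\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bv,\qquad y=Cx,
\end{equation}
with $x\in\bR^n$, $v\in\bR^m$ and $y\in\bR^q$. It is driven either by the
state feedback
\begin{equation}\label{eq:sfb}
v=\Kp x+\varphi(Kx),
\end{equation}
or by the observer-based output feedback
\begin{equation}\label{eq:ofb}
\begin{aligned}
v&=\Kp\xi+\varphi(K\xi),\\
\dot\xi&=A\xi+Bv+L(C\xi-y).
\end{aligned}
\end{equation}
The following assumption on the nonlinearity is in force throughout.

\begin{secasm}\label{asm:phi}
We have $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_m(u_m))$, where each
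$\varphi_i:\bR\to\bR$ is bounded and $C^1$, satisfies $\varphi_i(0)=0$, and
has slope in $[0,\overline\theta_i]$ for some $\overline\theta_i>0$. \red
\end{secasm}

The goal is the following closed-loop property. It contains the conclusion
of~\cite{KF} and also says what the exceptional trajectories do.

\begin{secdefn}\label{def:osc}
A system on $\bR^N$ \emph{oscillates almost globally} if there is a closed
set $\cE\subset\bR^N$ of Lebesgue measure zero such that every trajectory
starting in $\cE$ converges to the origin, and the limit set of every other
trajectory is a periodic orbit, to which that trajectory converges. \red
\end{secdefn}


\section{Dominant System Theory via Time Shifts}\label{sec:dominance}

Consider
\begin{equation}\label{eq:sys}
\dot z=F(z),\qquad z\in\bR^N,
\end{equation}
where $F$ is locally Lipschitz, and let $\psi^t$ be its flow. Fix
$P\in\bS_N$ of inertia $2$ and put
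\begin{align*}
V(z)&:=z^\top Pz,\\
D(a,b)&:=2(a-b)^\top P\,(F(a)-F(b)).
\end{align*}
Thus $D$ is the time derivative of $V(a-b)$ when $a$ and $b$ both move
according to~\eqref{eq:sys}.

\begin{secdefn}\label{def:cone}
System~\eqref{eq:sys} satisfies the \emph{cone condition} if there is
$\varepsilon>0$ such that, for all $a,b\in\bR^N$,
\begin{equation}\label{eq:cone}
V(a-b)\ge0\ \Longrightarrow\ D(a,b)\le-\varepsilon|a-b|^2 .
\end{equation}
A set $\cS\subset\bR^N$ is \emph{ordered} if $V(a-b)\le0$ for all
$a,b\in\cS$. A trajectory is ordered if its image is. \red
\end{secdefn}

Every strictly $2$-dominant system in the sense of \cite[Definition~3.1]{KF}
satisfies the cone condition. Indeed, let $F$ be $C^1$ with
$\He{P(\partial F(z)+\lambda(z)I)}\preceq-\varepsilon I$ and
$\lambda(z)\ge0$. If $d=a-b$ has $V(d)\ge0$, then
$2d^\top P\partial F(z)d\le-\varepsilon|d|^2$ for every $z$, and we integrate
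over the segment from $b$ to $a$.

The first lemma says that two solutions approach each other exponentially for
as long as $V$ is nonnegative on their difference.

\begin{seclem}\label{lem:squeeze}
Assume the cone condition, and let $\cQ\subset\bR^N$ be compact. There are
$M,c>0$ with the following property. If $d$ is the difference of two
solutions that lie in $\cQ$ on an interval $[0,T]$, and $V(d(T))\ge0$, then
for all $t\in[0,T]$
\[
V(d(t))\ge0,\qquad |d(t)|\le Me^{-ct}|d(0)| .
\]
\end{seclem}
\begin{pf}
See Appendix~\ref{app:squeeze}. \qed
\end{pf}

Applying this estimate to a trajectory and its time shifts gives the main
step of the paper.

\begin{seclem}\label{lem:shift}
Assume the cone condition. Then every bounded trajectory has the same limit
set as some bounded ordered trajectory.
\end{seclem}
\begin{pf}
See Appendix~\ref{app:shift}. \qed
\end{pf}

An ordered trajectory is a copy of a planar one, so it obeys the
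Poincar\'e--Bendixson theorem. We use that theorem in its textbook form
\cite[Chapter~16, Theorem~2.1]{CL}: \emph{for a Lipschitz vector field on
$\bR^2$, if the limit set of a bounded trajectory contains no equilibrium,
then it is a periodic orbit.}

\begin{secprop}\label{prop:PB}
Assume the cone condition. If the limit set of a bounded trajectory
of~\eqref{eq:sys} contains no equilibrium, then it is a periodic orbit.
\end{secprop}
\begin{pf}
See Appendix~\ref{app:PB}. \qed
\end{pf}

\begin{secex}
The system $\dot z_1=z_2$, $\dot z_2=-z_1$, $\dot z_3=-z_3$ satisfies the
cone condition with $V=z_3^2-z_1^2-z_2^2$ and $\varepsilon=1$. The annulus
$\{1\le z_1^2+z_2^2\le4,\ z_3=0\}$ is compact, connected, invariant, ordered
and free of equilibria, but it is not a periodic orbit. So it is not enough
to know that a limit set has these properties. Nor can one simply project the
given trajectory: no tail of $(\sin t,\cos t,e^{-t})$ is ordered, since
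points at time distance $2\pi$ differ only in $z_3$. Here
Lemma~\ref{lem:shift} passes to the trajectory $(\sin t,\cos t,0)$. \red
\end{secex}

It remains to keep almost every trajectory away from the equilibrium. This is
where a rate that vanishes near the origin is used.

\begin{secthm}\label{thm:osc}
Suppose that there are $\varepsilon,\gamma,r>0$ such that
\begin{enumerate}
\item for each pair $a,b\in\bR^N$ there is $\lambda\in[0,\gamma]$ with
\begin{equation}\label{eq:rate}
D(a,b)\le-2\lambda V(a-b)-\varepsilon|a-b|^2;
\end{equation}
\item inequality~\eqref{eq:rate} holds with $\lambda=0$ if $|a|,|b|\le r$;
\item every trajectory is bounded;
\item the origin is an equilibrium, and there is no other.
\end{enumerate}
Then~\eqref{eq:sys} oscillates almost globally, with exceptional set
\begin{equation}\label{eq:E}
\cE=\{a: V(\psi^t(a))\ge0\ \text{for all } t\ge0\}.
\end{equation}
\end{secthm}
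\begin{pf}
See Appendix~\ref{app:osc}. \qed
\end{pf}


\section{State Feedback}\label{sec:state}

We now state \cite[Theorem~4.2]{KF}, with its hypotheses unchanged.

\begin{secasm}\label{asm:pre}
For some $\gamma>0$, exactly two eigenvalues of $\Ap:=A+B\Kp$ have real part
larger than $-\gamma$, and $\Ap$ is Hurwitz. \red
\end{secasm}

\begin{secthm}\label{thm:sfb}
Let Assumptions~\ref{asm:phi} and~\ref{asm:pre} hold. Suppose that
$\bar\varepsilon>0$, $\bar X\in\bS_n$, $\bar K\in\bR^{m\times n}$ and
$\bar\lambda:\bR^m\to[0,\gamma]$ satisfy $\bar\lambda(0)=0$ and, for every
$\bar u\in\bR^m$,
\begin{subequations}\label{eq:lmi}
\begin{align}
&\He{(\Ap+\gamma I)\bar X}\preceq-\bar\varepsilon I,\label{eq:lmi1}\\
&\He{(\Ap+\bar\lambda(\bar u)I)\bar X+B\partial\varphi(\bar u)\bar K}
 \preceq-\bar\varepsilon I,\label{eq:lmi2}\\
&\operatorname{rank}\left(\Ap\bar X+B\partial\varphi(\bar u)\bar K\right)=n.
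 \label{eq:lmi3}
\end{align}
\end{subequations}
Then $\bar X$ is invertible, and the closed loop
\eqref{eq:plant},~\eqref{eq:sfb} with $K=\bar K\bar X^{-1}$ oscillates almost
globally.
\end{secthm}
\begin{pf}
See Appendix~\ref{app:sfb}. \qed
\end{pf}

No regularity of $\bar\lambda$ is needed, because the proof never integrates
the rate. The proof takes $P=\bar X^{-1}$, so by~\eqref{eq:E} every initial
state with $x^\top\bar X^{-1}x<0$ leads to a periodic orbit.


\section{Output Feedback and Separation Principle}\label{sec:output}

The next statement is \cite[Theorem~5.1]{KF}. Its observer condition does not
involve $K$.

\begin{secthm}\label{thm:ofb}
In addition to the hypotheses of Theorem~\ref{thm:sfb}, suppose that
$\kappa>0$, $Y\succ0$ and $\bar L\in\bR^{n\times q}$ satisfy
\begin{equation}\label{eq:obs}
\He{Y(A+\gamma I)+\bar LC}\preceq-\kappa I .
\end{equation}
Then the closed loop \eqref{eq:plant},~\eqref{eq:ofb} with
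$K=\bar K\bar X^{-1}$ and $L=Y^{-1}\bar L$ oscillates almost globally on
$\bR^{2n}$.
\end{secthm}
\begin{pf}
See Appendix~\ref{app:ofb}. \qed
\end{pf}

The proof uses the estimate and the estimation error as coordinates. The
error then enters the state-feedback loop through the constant matrix $LC$,
and one completion of squares absorbs it.


\section{Nonlinear Plants}\label{sec:nonlinear}

Theorem~\ref{thm:osc} does not rely on the Lur'e structure, so it also gives
\cite[Theorem~7.2]{KF}. Let $f:\bR^n\to\bR^n$ be $C^1$ with $f(0)=0$, and
consider
\begin{equation}\label{eq:nl}
\dot x=f(x)+B\varphi(Kx).
\end{equation}

\begin{secasm}\label{asm:nl}
There are $X_0\succ0$, $X_2\in\bS_n$ of inertia $2$, $\gamma_0\ge0$ and
$\gamma_2,\varepsilon_0>0$ such that
$\He{X_j(\partial f(x)+\gamma_jI)}\preceq-\varepsilon_0I$ for $j=0,2$ and all
$x\in\bR^n$. \red
\end{secasm}

\begin{secthm}\label{thm:nl}
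Let Assumptions~\ref{asm:phi} and~\ref{asm:nl} hold. Suppose that
$\bar\varepsilon,\gamma>0$, $\bar X\in\bS_n$, $\bar K\in\bR^{m\times n}$ and
$\bar\lambda:\bR^m\to[0,\gamma]$ satisfy $\bar\lambda(0)=0$ and, for all
$x\in\bR^n$ and $\bar u\in\bR^m$,
\begin{subequations}
\begin{align}
&\He{(\partial f(x)+\gamma_2I)\bar X}\preceq-\bar\varepsilon I,
 \label{eq:nl1}\\
&\He{(\partial f(x)+\bar\lambda(\bar u)I)\bar X
 +B\partial\varphi(\bar u)\bar K}\preceq-\bar\varepsilon I,\label{eq:nl2}\\
&\operatorname{rank}\Big(\int_0^1\!\partial f(sx)\,ds\,\bar X
 +B\partial\varphi(\bar u)\bar K\Big)=n.\label{eq:nl3}
\end{align}
\end{subequations}
Then $\bar X$ is invertible, and~\eqref{eq:nl} with $K=\bar K\bar X^{-1}$
oscillates almost globally.
\end{secthm}
\begin{pf}
See Appendix~\ref{app:nl}. \qed
\end{pf}


\section{Conclusion}

Under their original hypotheses, the oscillation theorems of~\cite{KF} follow
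from one decay estimate for differences of solutions, one telescoping sum,
and the planar Poincar\'e--Bendixson theorem. The argument also identifies
the exceptional initial states as a closed null set on which trajectories
converge to the origin. As in~\cite{KF}, the periodic orbit may depend on the
initial state, and the theorems do not assert that it is isolated or stable.


\appendix

\section{Proof of Lemma~\ref{lem:squeeze}}\label{app:squeeze}

By uniqueness, $d$ vanishes either everywhere or nowhere on $[0,T]$, and we
may assume the latter. By~\eqref{eq:cone}, $V(d(t))$ has negative derivative
at each of its zeros. So once negative it stays negative, and $V(d(T))\ge0$
forces $V(d(t))\ge0$ on $[0,T]$.

Let $\ell>0$ be a Lipschitz constant of $F$ on $\cQ$. Put
$\delta:=\varepsilon/(4\ell)$, $\mu:=\|P\|+\delta$ and
$W:=V(d)+\delta|d|^2$. On $[0,T]$ we have $\delta|d|^2\le W\le\mu|d|^2$ and,
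by~\eqref{eq:cone},
\[
\dot W\le-\varepsilon|d|^2+2\delta\ell|d|^2
=-\frac{\varepsilon}{2}|d|^2\le-\frac{\varepsilon}{2\mu}W .
\]
The estimate follows with $M=\sqrt{\mu/\delta}$ and $c=\varepsilon/(4\mu)$.
\qed


\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

Let $z(t)$ be a bounded trajectory with limit set $\Omega$, and take $M,c$
from Lemma~\ref{lem:squeeze} for the closure of its image.

The set $\Omega$ is ordered. Indeed, let $a,b\in\Omega$ have $V(a-b)\ge0$.
Their backward solutions stay in $\Omega$, so Lemma~\ref{lem:squeeze} gives
$|a-b|\le Me^{-cT}\operatorname{diam}\Omega$ for every $T>0$. Hence $a=b$.

If some tail of $z$ is ordered, we are done. Otherwise, for every integer
$k\ge1$ there are $t_k\ge2k$ and $h_k>0$ with $V(z(t_k+h_k)-z(t_k))>0$. Since
$z$ and $\dot z$ are bounded, and $1-e^{-ch}\ge(1-e^{-c})\min\{h,1\}$, there
is $R>0$ such that
\[
M|z(h)-z(0)|\le R\,(1-e^{-ch})\quad\text{for all }h\ge0 .
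\]
Lemma~\ref{lem:squeeze}, applied to $z(\cdot+h_k)$ and $z$ on $[0,t_k]$,
therefore gives for $0\le t\le2k$
\begin{equation}\label{eq:step}
|z(t+h_k)-z(t)|\le R\big(e^{-ct}-e^{-c(t+h_k)}\big).
\end{equation}
Let $j_k:=\lceil k/h_k\rceil$ and $\tau_k:=j_kh_k\ge k$. For $0\le t\le k$,
the times $t+ih_k$ with $i=0,\dots,j_k-1$ lie in $[0,2k]$. Summing
\eqref{eq:step} over these times, the right-hand sides telescope, and
\[
|z(t+\tau_k)-z(t)|\le Re^{-ct},\qquad 0\le t\le k .
\]
Along a subsequence, $z(\tau_k)$ converges to a point $p$, which lies in
$\Omega$ because $\tau_k\to\infty$. By continuity of the flow,
\[
|\psi^t(p)-z(t)|\le Re^{-ct},\qquad t\ge0 .
\]
So the trajectory from $p$ has limit set $\Omega$. It lies in $\Omega$, and
is therefore bounded and ordered. \qed


\section{Proof of Proposition~\ref{prop:PB}}\label{app:PB}

By Lemma~\ref{lem:shift}, we may assume that the trajectory $z(t)$ is
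ordered. The closure $\cS$ of its image is then compact, forward invariant
and ordered, and contains the limit set $\Omega$.

Since $P$ has inertia $2$, there is an invertible linear map
$(\pi,\sigma):\bR^N\to\bR^2\times\bR^{N-2}$ with
$V(a)=|\sigma a|^2-|\pi a|^2$. For $a,b\in\cS$ we have
$|\sigma(a-b)|\le|\pi(a-b)|$, so $\pi$ is injective on $\cS$ with a Lipschitz
inverse. Hence there is $\ell>0$ with
$|\pi F(a)-\pi F(b)|\le\ell|\pi a-\pi b|$ on $\cS$. McShane's
formula~\cite{McShane}
\[
G_i(w):=\min_{a\in\cS}\big\{(\pi F(a))_i+\ell|w-\pi a|\big\},\quad i=1,2,
\]
then defines a Lipschitz vector field $G$ on $\bR^2$ with
$G(\pi a)=\pi F(a)$ on $\cS$.

Thus $\pi$ maps trajectories in $\cS$ to trajectories of $\dot w=G(w)$. By
injectivity, a trajectory in $\cS$ is constant, or periodic, exactly when its
projection is. The bounded planar trajectory $\pi z(t)$ has limit set
$\pi\Omega$, which therefore contains no equilibrium of $G$. By the
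Poincar\'e--Bendixson theorem, $\pi\Omega$ is a periodic orbit, and so is
$\Omega$. \qed


\section{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

Item~(i) implies the cone condition. The set $\cE$ in~\eqref{eq:E} is closed
by continuity of the flow. A trajectory starting in $\cE$ converges to the
origin, by Lemma~\ref{lem:squeeze} applied to it and the zero solution.

Let $a,b\in\cE$ and $d(t):=\psi^t(a)-\psi^t(b)$. Both trajectories tend to
the origin, so by item~(ii) $V(d(t))$ is eventually nonincreasing. It tends
to zero, and hence is eventually nonnegative. Lemma~\ref{lem:squeeze} gives
$V(a-b)\ge0$. Now fix a vector $w$ with $V(w)<0$. Every line parallel to $w$
meets $\cE$ in at most one point, so $\cE$ has measure zero by Fubini's
theorem.

Finally, let $z(t)$ start outside $\cE$, so that $V(z(t_0))<0$ for some
$t_0\ge0$. Choose $\eta>0$ with $V(z(t_0))<-\eta$ and
$2\gamma\eta<\varepsilon r^2$. At any point $a$ with $V(a)=-\eta$, the
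derivative of $V$ along the flow is
\[
D(a,0)\le2\lambda\eta-\varepsilon|a|^2<0 .
\]
The last inequality holds for $|a|>r$ by the choice of $\eta$, and for
$|a|\le r$ because $a\ne0$ and we can take $\lambda=0$. Hence $V(z(t))<-\eta$
for all $t\ge t_0$, and the limit set of $z$ does not contain the origin. By
items~(iii) and~(iv) and Proposition~\ref{prop:PB}, it is a periodic orbit.
\qed


\section{Proof of Theorem~\ref{thm:sfb}}\label{app:sfb}

We recall the inertia theorem~\cite{OS} together with its proof. \emph{If $Z$
is symmetric and $\He{ZH}\prec0$, then $Z$ has inertia $\nu$, where $\nu$ is
the number of eigenvalues of $H$ with positive real part.} Indeed,
$w^\top Zw$ decreases strictly along nonzero solutions of $\dot w=Hw$. So
none of them is constant or periodic, and $H$ has no eigenvalue on the
imaginary axis. The form tends to zero forward in time on the stable subspace
of $H$, and backward in time on the unstable subspace. It is therefore
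positive definite on the first and negative definite on the second, and these
subspaces are complementary.

Taking $H=(\Ap+\gamma I)^\top$, we see from~\eqref{eq:lmi1} and
Assumption~\ref{asm:pre} that $\bar X$ has inertia $2$. So does
$X:=\bar X^{-1}$. We check the four items of Theorem~\ref{thm:osc} for $P=X$
and
\[
F(x)=\Ap x+B\varphi(Kx).
\]

Put $J(\bar u):=\Ap+B\partial\varphi(\bar u)K$. Given $a,b\in\bR^n$, the mean
value theorem in each channel gives $\bar u\in\bR^m$, with $\bar u_i$ between
$(Ka)_i$ and $(Kb)_i$, such that
\begin{equation}\label{eq:mvt}
F(a)-F(b)=J(\bar u)(a-b).
\end{equation}
Choose $\varepsilon>0$ with $2\varepsilon I\preceq\bar\varepsilon X^2$.
Multiplication of~\eqref{eq:lmi2} by $X$ on both sides gives
\begin{equation}\label{eq:XJ}
\He{XJ(\bar u)}\preceq-2\bar\lambda(\bar u)X-2\varepsilon I .
\end{equation}
With~\eqref{eq:mvt}, this is item~(i). At $\bar u=0$ it reads
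$\He{XJ(0)}\preceq-2\varepsilon I$, so by continuity of $\partial\varphi$ we
have $\He{XJ(\bar u)}\preceq-\varepsilon I$ for small $\bar u$. Since
$\bar u$ in~\eqref{eq:mvt} is small when $a$ and $b$ are, item~(ii) follows.
Item~(iii) holds because $\Ap$ is Hurwitz and $\varphi$ is bounded. Lastly,
$F(0)=0$, and $J(\bar u)$ is invertible by~\eqref{eq:lmi3}. So~\eqref{eq:mvt}
with $b=0$ gives item~(iv). \qed


\section{Proof of Theorem~\ref{thm:ofb}}\label{app:ofb}

Keep $F$, $X$ and $\varepsilon$ from Appendix~\ref{app:sfb}. In the linear
coordinates $(\xi,\zeta)$, where $\zeta:=\xi-x$, the closed loop is
\begin{equation}\label{eq:cascade}
\dot\xi=F(\xi)+LC\zeta,\qquad \dot\zeta=(A+LC)\zeta .
\end{equation}
By~\eqref{eq:obs} and $Y\succ0$, for every $\lambda\in[0,\gamma]$,
\begin{equation}\label{eq:Y}
\He{Y(A+LC)}\preceq-2\lambda Y-\kappa I .
\end{equation}
Put $\beta:=\|XLC\|$ and $\rho:=(2\beta^2/\varepsilon+\varepsilon/2)/\kappa$.
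We apply Theorem~\ref{thm:osc} to~\eqref{eq:cascade} with
$P=\operatorname{diag}(X,\rho Y)$, which has inertia $2$.

Take two states with difference $(d,g)$. Let $\lambda\in[0,\gamma]$ be the
rate that Appendix~\ref{app:sfb} provides for their $\xi$-components, chosen
to be zero when both are small. By~\eqref{eq:Y} with this $\lambda$,
\begin{align*}
D+2\lambda V
&\le-\varepsilon|d|^2+2\beta|d||g|-\rho\kappa|g|^2\\
&\le-\frac{\varepsilon}{2}\big(|d|^2+|g|^2\big).
\end{align*}
This gives items~(i) and~(ii). By~\eqref{eq:Y} with $\lambda=0$, the matrix
$A+LC$ is Hurwitz. So $\zeta$ is bounded, and then so is $\xi$, since $\Ap$
is Hurwitz and $\varphi$ is bounded. The equilibria are given by $\zeta=0$
and $F(\xi)=0$, that is, $\xi=0$. This gives items~(iii) and~(iv). \qed


\section{Proof of Theorem~\ref{thm:nl}}\label{app:nl}

By the inertia theorem with $Z=X_2$, the matrix $\partial f(0)+\gamma_2I$ has
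exactly two eigenvalues with positive real part. By the same theorem
and~\eqref{eq:nl1}, $\bar X$ has inertia $2$. Take $X$ and $\varepsilon$ as
in Appendix~\ref{app:sfb}, and let $F$ be the right-hand side
of~\eqref{eq:nl}. Then~\eqref{eq:mvt} holds with $\Ap$ replaced in $J$ by
\[
A_{a,b}:=\int_0^1\partial f(b+s(a-b))\,ds .
\]
Averaging~\eqref{eq:nl2} over this segment, with $\bar u$ fixed,
gives~\eqref{eq:XJ} for every $\bar u$. Items~(i) and~(ii) follow as before,
since $J(\bar u)-J(0)$ does not depend on $A_{a,b}$. Item~(iv) follows from
$f(0)=0$, \eqref{eq:nl3} and~\eqref{eq:mvt} with $b=0$. Finally,
$f(x)=A_{x,0}\,x$ and Assumption~\ref{asm:nl} give
$2x^\top X_0f(x)\le-\varepsilon_0|x|^2$. As $\varphi$ is bounded,
$x^\top X_0x$ decreases along~\eqref{eq:nl} outside a ball, which gives
item~(iii). \qed


\end{document}
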